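\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\begin{frontmatter}
\title{The price of convexity in optimal control and approximate controllability of $\psi$-Hilfer fractional differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Banach space, the standard control for a differential inclusion involves the duality mapping, and the resulting solution multimap may have nonconvex values. We ask whether another control law can restore convexity, and at what price. We consider $\psi$-Hilfer systems of order $\frac12<\alpha\le1$ with a bounded compact semigroup and an approximately controllable linear part. A continuous law acting on the terminal residual preserves convexity for all admissible nonlinearities exactly when it is affine modulo the kernel of the control operator. Let $\kappa(\lambda)$ be the least factor, uniform over targets, that such laws lose in the square root of the quadratic cost with penalty $\lambda$. On spaces isomorphic to a Hilbert space, $\kappa$ is bounded. On every other space carrying a compact semigroup, $\kappa(\lambda)=o(\lambda^{-1/2})$ is the best estimate valid for all systems. For normalized systems with $m$ actuators and small $\lambda$, the largest loss has order $\sqrt m\log(1/\lambda)$ if $\alpha<1$, and order $\lambda^{-1/2}$ if $\alpha=1$. A sequence of convexity preserving laws can approach every target if and only if the space has the bounded approximation property, and this fails for some reflexive systems. Finally, we find the exact order of the loss for a fully actuated diffusion equation in $L^p$, $1<p<2$.
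\end{abstract}
\end{frontmatter}

\section{Introduction}
This article concerns the choice of a control law for the inclusion
\begin{equation}\label{inc}
\begin{cases}
{}^{H}D^{\alpha,\beta;\psi}_{a+}q(t)\in Aq(t)+F(t,q(t))+Bu(t),\quad t\in(a,b],\\
(I^{1-\gamma;\psi}_{a+}q)(a)=x_0,
\end{cases}
\end{equation}
studied by Kumbhakar and Pandey \cite{KP}. Here $\frac12<\alpha\le1$, $0\le\beta\le1$ and $\gamma=\alpha+\beta(1-\alpha)$. The state space $X\ne\{0\}$ is a real Banach space, $Y$ is a separable Hilbert space, $B:Y\to X$ is bounded and linear, and controls belong to $H=L^2([a,b],Y)$. Put $\Psi(t,s)=\psi(t)-\psi(s)$ and
\[
(\Lambda f)(t)=\int_a^t\psi'(s)K_\alpha(\Psi(t,s))f(s)\,ds,\qquad Lu=(\Lambda Bu)(b),
\]
with the kernel $K_\alpha$ recalled in Section 2. Let $q_0(t)=S_{\alpha,\beta}(\Psi(t,a))x_0$ be the free motion, and let $S_F(q)$ be the set of integrable selections of $F(\cdot,q(\cdot))$. For a target $x_1$, the terminal residual of a selection $f$ is
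\[
N(f)=x_1-q_0(b)-(\Lambda f)(b).
\]
By a \emph{law} we mean a continuous map $G:X\to H$. It defines the multimap
\[
\Gamma_G(q)=\{q_0+\Lambda\big(f+BG(N(f))\big):f\in S_F(q)\},
\]
whose fixed points are mild solutions of \eqref{inc}. We call $G$ \emph{convexity preserving} if $\Gamma_G$ has convex values for all $x_0,x_1$ and all $F$ satisfying (F1)--(F4) of Section 3. We study three problems.

\medskip\noindent\textbf{Problem I:} Find all convexity preserving laws.

\medskip\noindent\textbf{Problem II:} For $\lambda>0$ and a residual $h\in X$, let
\[
\Phi_\lambda(h,u)=\big(\norm{h-Lu}^2+\lambda\norm{u}^2\big)^{1/2},\qquad V_\lambda(h)=\inf_{u\in H}\Phi_\lambda(h,u).
\]
The \emph{loss} of a law $G$ is the least $\kappa_G\in[1,\infty]$ such that
\[
\Phi_\lambda(h,G(h))\le\kappa_GV_\lambda(h)\quad\text{for all }h\in X,
\]
with $\kappa_G=\infty$ if no finite constant works. Determine the growth, as $\lambda\to0$, of
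\[
\kappa(\lambda)=\inf\{\kappa_G:G\text{ is convexity preserving}\}.
\]

\medskip\noindent\textbf{Problem III:} Decide when there are convexity preserving laws $G_n$ with $LG_n(h)\to h$ for every $h\in X$.

\begin{remark}
If $y\in\Gamma_G(q)$ corresponds to the selection $f$, then
\begin{equation}\label{end}
x_1-y(b)=N(f)-LG(N(f)).
\end{equation}
Thus $\Phi_\lambda(N(f),u)^2$, with $u=G(N(f))$, is the cost $\norm{y(b)-x_1}^2+\lambda\norm u^2$ considered in \cite{KP}. When the duality mapping $J$ of $X$ is single valued, the optimal law is
\begin{equation}\label{opt}
G_\lambda(h)=L^*J(\lambda I+R(b)J)^{-1}h,\qquad R(b)=LL^*.
\end{equation}
So $\kappa(\lambda)$ measures what is lost by giving up the duality mapping in exchange for convexity.
\end{remark}

The use of \eqref{opt} for semilinear systems in Banach spaces goes back to Mahmudov \cite{Mah}; see \cite{AMD} for inclusions. Kumbhakar and Pandey \cite{KP} pointed out that the nonlinearity of $J$ interferes with the convexity required by multivalued fixed point theorems. They avoided the difficulty with a continuous selection of a lower semicontinuous multimap. Kumbhakar, Deeksha and Pandey \cite{KDP}, and recently Jindal, Arora and Mohan \cite{JAM}, moved the fixed point problem to the space of selections instead. All these works keep the duality mapping in the control. As far as we know, it has not been asked whether the nonconvexity comes from this particular formula or is forced by the control problem.

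We show that it is forced in general. Under hypotheses (T) and (C) of Section 3, namely a bounded compact semigroup and approximate controllability of the linear system, our results are as follows.
\begin{itemize}
\item[(a)] A law $G$ preserves convexity exactly when $BG$ is affine. If $J$ is single valued, the law \eqref{opt} does so exactly when $X$ is a Hilbert space (Theorem \ref{affine} and Corollary \ref{dual}).
\item[(b)] If $X$ is isomorphic to a Hilbert space, $\kappa$ is bounded. On every other space carrying a compact semigroup, there are systems for which $\sqrt\lambda\,\kappa(\lambda)$ tends to zero as slowly as we please (Theorem \ref{dich}). For comparison, the zero control already has loss $O(\lambda^{-1/2})$.
\item[(c)] Over all systems with $\norm{T(t)}\le1$, $\norm B\le1$ and $\dim Y\le m$, the largest loss for small $\lambda$ has order $\sqrt m\log(1/\lambda)$ if $\alpha<1$. It has order $\lambda^{-1/2}$ if $\alpha=1$ (Theorem \ref{finite}). Thus memory turns a power loss into a logarithmic one.
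\item[(d)] Problem III is solvable exactly when $X$ has the bounded approximation property. It is unsolvable for some systems on separable reflexive spaces (Theorems \ref{bap} and \ref{counter}).
\end{itemize}

Several neighbouring ideas should be credited. The function $V_\lambda$ is a form of Peetre's $K$-functional, and boundedness of $\kappa$ corresponds to quasi-linearizability of an interpolation couple \cite{Tri}. Result (b) is a relative of the complemented subspace theorem of Lindenstrauss and Tzafriri \cite{LT}. The criterion in (d) is the counterpart for controls of the known link between approximation properties and linear regularizability of ill-posed equations; see \cite{Men,Ost}. The example in (d) combines a space of Willis \cite{Wil} with the method of Sinclair \cite{Sin}. Our main contributions are (b) and (c).

The working procedure is to reduce to linear laws and then compare the norm of $X$ with Hilbert seminorms. Three difficulties arise.
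\begin{itemize}
\item[(1)] A nonlinear map may send a convex set onto a convex set. To exclude this we test $G$ on multimaps concentrated near the final time.
\item[(2)] The operator $L$ cannot be chosen freely, since it must come from a compact semigroup. We slow down a given semigroup on a sequence of highly non-Euclidean subspaces.
\item[(3)] With one actuator and $\alpha<1$, only about $\log^2(1/\lambda)$ directions are cheap to reach. For sharpness, that many directions must span a subspace whose projection constant has the largest possible order.
\end{itemize}

Sections 2 and 3 contain the preliminaries and hypotheses. Problems I and II are treated in Section 4, and Problem III in Section 5. Section 6 computes the order of the loss for a diffusion equation.

\section{Preliminaries}
Throughout, $\psi\in C^1[a,b]$ and $\psi'>0$. The $\psi$-Hilfer derivative is
\[
{}^HD^{\alpha,\beta;\psi}_{a+}=I_{a+}^{\beta(1-\alpha);\psi}\Big(\frac1{\psi'}\frac d{dt}\Big)I_{a+}^{(1-\beta)(1-\alpha);\psi}.
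\]
We use mild solutions as in \cite{KP}. The type $\beta$ enters only through $q_0$.

Let $A$ generate a $C_0$ semigroup with $\norm{T(t)}\le M$. Then $K_\alpha(t)=t^{\alpha-1}P_\alpha(t)$, where $P_1=T$ and, for $\alpha<1$,
\[
P_\alpha(t)=\int_0^\infty\alpha\theta M_\alpha(\theta)T(t^\alpha\theta)\,d\theta
\]
with $M_\alpha\ge0$ the Wright probability density. The following properties are standard.

\begin{proposition}[see \cite{ZJ,GT}]
The family $P_\alpha$ is strongly continuous on $[0,\infty)$, with $\norm{P_\alpha(t)}\le M/\Gamma(\alpha)$ and $P_\alpha(0)=I/\Gamma(\alpha)$. The Laplace transform of $K_\alpha$ is $(z^\alpha-A)^{-1}$ for $\operatorname{Re}z>0$. If $T(t)$ is compact for $t>0$, then $P_\alpha$ is compact valued and norm continuous on $(0,\infty)$.
\end{proposition}

From now on we use $\Psi(t,a)\in[0,\tau]$, where $\tau=\Psi(b,a)$, as the time variable. Then
\[
\Lambda f=K_\alpha*f,\qquad Lu=\int_0^\tau K_\alpha(t)Bu(\tau-t)\,dt,
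\]
and $H$ is $L^2([0,\tau],Y)$ with a weight bounded above and away from zero. Unless stated otherwise, the positive constants $c,C$ depend only on $\alpha,\psi,a,b$ and may change from line to line.

For the scalar generator $-\mu<0$, the kernel is $k_\mu(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\mu t^\alpha)$. By the formulas above it is positive and nonincreasing, with integral $1/\mu$. It therefore satisfies the first of the relations
\begin{equation}\label{scalar}
0<k_\mu(t)\le\frac1{\mu t},\qquad k_{r^\alpha\mu}(t)=r^{1-\alpha}k_\mu(rt)\quad(r>0),
\end{equation}
and the second is immediate from the definition.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(1)] $\Lambda$ is injective on $L^2([0,\tau],X)$.
\item[(2)] If $x\in D(A)$ and $\chi(t)=t^\alpha/\Gamma(1+\alpha)$, then $\Lambda(x-\chi Ax)=\chi x$.
\item[(3)] If $T(t)$ is compact for $t>0$, then $f\mapsto(\Lambda f)(\tau)$ is compact on $L^p([0,\tau],X)$ for $1/\alpha<p<\infty$. In particular, $L$ is compact.
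\item[(4)] If $B$ has dense range, so does $L$.
\end{itemize}
\end{lemma}
\begin{proof}
For (1), extend $f$ by zero and put $q=K_\alpha*f$ and $W=(I-A)^{-1}$. Laplace transformation gives $Wq-I^\alpha(AWq)=I^\alpha(Wf)$, where $I^\alpha$ is the Riemann--Liouville integral. If $q=0$ on $[0,\tau]$, then $I^\alpha(Wf)=0$ there, so $f=0$.

Both sides of (2) have Laplace transform $z^{-1-\alpha}x$. For (3), approximate $K_\alpha$ in $L^{p'}([0,\tau],\mathcal L(X))$ by step functions whose values are compact operators. For (4), a functional $\varphi$ annihilating the range of $L$ satisfies $\varphi(P_\alpha(t)By)=0$ for $0<t<\tau$ and $y\in Y$. Letting $t\to0$ gives $\varphi=0$.
\end{proof}

For a normed space $E$, let $d(E)$ be the infimum of the numbers $d$ for which some Hilbert norm satisfies $|x|\le\norm x\le d|x|$ on $E$. In finite dimensions it is attained. A separable space has the \emph{bounded approximation property} if some sequence of finite rank operators converges strongly to $I$. We need three results from Banach space theory.

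\begin{theorem}[Joichi \cite{Joi}]\label{joichi}
If $d(E)$ is bounded over the finite dimensional subspaces $E$ of $X$, then $X$ is isomorphic to a Hilbert space.
\end{theorem}

\begin{theorem}[John; see \cite{TJ}]\label{john}
If $\dim E=k$, there are norm one functionals $\varphi_i\in E^*$ and numbers $c_i>0$, finitely many, such that $\sum c_i=k$ and $\norm x^2\le\sum c_i\varphi_i(x)^2$ on $E$.
\end{theorem}

If $E\subset X$, extend the $\varphi_i$ by the Hahn--Banach theorem and put $|x|^2=k^{-1}\sum c_i\varphi_i(x)^2$. As in the proof of the Kadets--Snobar theorem, this gives a Hilbert seminorm with
\begin{equation}\label{ks}
|x|\le\norm x\ \text{ on }X,\qquad\norm x\le\sqrt k\,|x|\ \text{ on }E.
\end{equation}

\begin{theorem}[Willis \cite{Wil}]\label{willis}
There is a separable reflexive Banach space without the approximation property on which a sequence of compact contractions converges strongly to $I$.
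\end{theorem}

\section{Hypotheses}
We use the following hypotheses, which are those of \cite{KP} for \eqref{inc}.
\begin{itemize}
\item[(T)] $A$ generates a bounded $C_0$ semigroup, and $T(t)$ is compact for $t>0$.
\item[(C)] The linear system is approximately controllable, that is, $L$ has dense range.
\item[(F1)] $F$ is graph measurable.
\item[(F2)] The values of $F$ are nonempty, closed and convex.
\item[(F3)] $F(t,\cdot)$ is lower semicontinuous for every $t$.
\item[(F4)] $\norm{F(t,x)}\le\varrho(t)$ for all $t,x$, where $\varrho\in L^p$ for some finite $p>1/\alpha$.
\end{itemize}
Hypothesis (T) is in force for every system below. We mention (C) where it is needed.

\begin{remark}
Hypothesis (T) makes $X$ separable, since the separable subspaces $T(1/n)X$ have dense union. The further conditions on the fractional integral of $\varrho$ listed in \cite{KP} follow from (F4) by H\"older's inequality. We do not assume that $X$ is reflexive.
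\end{remark}

\section{Optimal Control}
We begin with Problem I.

\begin{theorem}\label{affine}
A law $G$ is convexity preserving if and only if $h\mapsto BG(h)$ is affine. Consequently, $\kappa(\lambda)$ is the infimum of $\kappa_G$ over bounded linear operators $G:X\to H$.
\end{theorem}
\begin{proof}
If $BG$ is affine, $\Gamma_G(q)$ is an affine image of the convex set $S_F(q)$.

Conversely, let $G$ preserve convexity and put $D=BG$. Fix $h\in X$ and $x\ne0$, and take $x_0=0$, $x_1=h$. For $n>1/\tau$, let
\[
I_n=[\tau-1/n,\tau],\qquad g_n=-\Gamma(1+\alpha)n^\alpha1_{I_n}x,
\]
and $F_n(t,\cdot)=\{\theta g_n(t):0\le\theta\le1\}$. Then $F_n$ satisfies (F1)--(F4). Its selections are the functions $\theta g_n$ with $\theta:[0,\tau]\to[0,1]$ measurable. Strong continuity of $P_\alpha$ at zero gives, uniformly in $\theta$,
\[
N(\theta g_n)=h+\bar\theta x+o(1),\qquad\bar\theta=\alpha n^\alpha\int_{I_n}(\tau-s)^{\alpha-1}\theta(s)\,ds\in[0,1].
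\]
The midpoint of the trajectories belonging to the selections $0$ and $g_n$ belongs to some selection $\theta_ng_n$. Since $\Lambda$ is injective,
\begin{equation}\label{mid}
(\theta_n-\tfrac12)g_n=\tfrac12D(h)+\tfrac12D(N(g_n))-D(N(\theta_ng_n)).
\end{equation}
Pass to a subsequence with $\bar\theta_n\to\vartheta$. The right side converges in $L^2$ to
\[
\tfrac12D(h)+\tfrac12D(h+x)-D(h+\vartheta x).
\]
The left side is supported in $I_n$, so this limit is zero. Hence the left side tends to zero in $L^2$, and $N(\theta_ng_n)-N(g_n/2)\to0$. This forces $\vartheta=\frac12$. Thus the continuous map $D$ preserves midpoints, and it is affine.

Finally, let $\Pi$ be the orthogonal projection of $Y$ onto $(\ker B)^\perp$, acting pointwise on $H$. If $BG$ is affine, so is $\Pi G$, and $\kappa_{\Pi G}\le\kappa_G$. If $\kappa_G<\infty$, then $G(0)=0$, so $\Pi G$ is bounded and linear.
\end{proof}

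\begin{corollary}\label{dual}
Assume (C), let $J$ be single valued, and fix $\lambda>0$. The optimal law $G_\lambda$ preserves convexity if and only if $X$ is a Hilbert space.
\end{corollary}
\begin{proof}
By strong convexity, the minimizer $G_\lambda(h)$ exists, is unique, and satisfies
\[
\Phi_\lambda(h,u)^2\ge V_\lambda(h)^2+\lambda\norm{u-G_\lambda(h)}^2.
\]
Since $\Phi_\lambda(h,G_\lambda(h'))\le V_\lambda(h)+2\norm{h-h'}$, the map $G_\lambda$ is continuous. The minimizer is characterized by
\begin{equation}\label{euler}
\lambda u=L^*J(h-Lu).
\end{equation}
In a Hilbert space this equation is linear, and so is $G_\lambda$.

Suppose that $G_\lambda$ preserves convexity. Uniqueness gives $G_\lambda=\Pi G_\lambda$, so $G_\lambda$ is linear. Put $Q=I-LG_\lambda$. By \eqref{euler}, $Q(x+\lambda^{-1}LL^*Jx)=x$, so $Q$ is onto. Also $L^*JQ=\lambda G_\lambda$ is linear, and $L^*$ is injective by (C). Hence $J$ is linear, and $\norm x^2=\langle Jx,x\rangle$ satisfies the parallelogram law.
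\end{proof}

We turn to Problem II. Since $V_\lambda(h)\le\norm h$ and $V_\lambda(Lu)\le\sqrt\lambda\norm u$, a linear law satisfies
\begin{equation}\label{three}
\begin{gathered}
\norm{h-LGh}\le\kappa_G\norm h,\qquad\norm{Gh}\le\kappa_G\lambda^{-1/2}\norm h,\\
\norm{Lu-LGLu}\le\kappa_G\sqrt\lambda\norm u.
\end{gathered}
\end{equation}
The next two lemmas estimate $\kappa$ from above and below.

\begin{lemma}\label{upper}
Let $|\cdot|\le\norm\cdot$ be a Hilbert seminorm on $X$. If $\norm{Lu}\le D(|Lu|+\sqrt\lambda\norm u)$ for all $u\in H$, then $\kappa(\lambda)\le2+2D$.
\end{lemma}
\begin{proof}
Let $Gh$ minimize $|h-Lu|^2+\lambda\norm u^2$. Then $G$ is bounded and linear. For $u\in H$ and $w=Gh-u$, orthogonality gives
\[
|Lw|^2+\lambda\norm w^2\le|h-Lu|^2+\lambda\norm u^2\le\Phi_\lambda(h,u)^2.
\]
Hence $\Phi_\lambda(h,Gh)\le\Phi_\lambda(h,u)+\norm{Lw}+\sqrt\lambda\norm w\le(2+2D)\Phi_\lambda(h,u)$.
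\end{proof}

\begin{lemma}\label{lower}
Let $E\subset X$ be a nonzero finite dimensional subspace with a Hilbert norm $|\cdot|\le\norm\cdot$. Suppose that every $x\in E$ equals $Lu$ for some $u$ with $\norm u\le D|x|$. Then
\[
d(E)\le\kappa(\lambda)\big(D\sqrt\lambda+\norm L/\sqrt\lambda\big).
\]
\end{lemma}
\begin{proof}
Let $G$ be linear with finite loss. Put $r=\kappa_GD\sqrt\lambda$ and $s=\kappa_G\norm L/\sqrt\lambda$. For $x\in E$, \eqref{three} gives
\[
\norm x\le r|x|+\norm L\norm{Gx},\qquad\norm L\norm{Gx}\le s\norm x.
\]
Define a new Hilbert norm by $|x|_1^2=r|x|^2+s^{-1}\norm L^2\norm{Gx}^2$. Then $|x|_1^2\le(r+s)\norm x^2$, while the Cauchy--Schwarz inequality gives $\norm x^2\le(r+s)|x|_1^2$. Thus $d(E)\le r+s$. Now take the infimum over $G$.
\end{proof}

\begin{theorem}\label{dich}
Let $X$ carry a $C_0$ semigroup that is compact for $t>0$.
\begin{itemize}
\item[(1)] For every system on $X$ satisfying (T), the zero law has loss at most $(1+\norm L^2/\lambda)^{1/2}$, and $\kappa(\lambda)=o(\lambda^{-1/2})$ as $\lambda\to0$.
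\item[(2)] If $X$ is isomorphic to a Hilbert space, then $\kappa(\lambda)\le d(X)$ for every system and every $\lambda>0$.
\item[(3)] Otherwise, let $\omega$ be any positive function with $\omega(\lambda)\to0$ as $\lambda\to0$. There is a system $(A,B)$ on $X$ satisfying (T) and (C) such that
\[
\kappa(\lambda)\ge\omega(\lambda)\lambda^{-1/2}\quad\text{for all sufficiently small }\lambda.
\]
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{STEP-I:} We prove (1) and (2). The bound for the zero law follows from $\norm h\le\norm{h-Lu}+\norm L\norm u$.

Let $\eta>0$. Since $L^*$ is compact, there are $\varphi_1,\dots,\varphi_k$ in the unit ball of $X^*$ whose images under $L^*$ form an $\eta$-net of the image of that ball. With $|x|^2=k^{-1}\sum\varphi_i(x)^2$ we obtain $\norm{Lu}\le\sqrt k|Lu|+\eta\norm u$. Lemma \ref{upper} gives $\limsup_{\lambda\to0}\sqrt\lambda\,\kappa(\lambda)\le2\eta$, which proves (1).

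If $|x|\le\norm x\le d|x|$ for a Hilbert norm on $X$, the linear minimizer of $|h-Lu|^2+\lambda\norm u^2$ has loss at most $d$. This proves (2).

\textbf{STEP-II:} We construct the generator for (3). Choose $\lambda_n$ strictly decreasing to zero, with $\omega(\lambda)\le n^{-3}$ for $\lambda\le\lambda_n$. By Theorem \ref{joichi}, there are finite dimensional subspaces $E_n$ with
\[
d_n:=d(E_n)\ge1/\lambda_{n+1}.
\]
Let $T_0$ be a compact semigroup on $X$. After multiplication by an exponential, $\norm{T_0(t)}\le M$. Choose $0<s_j\le2^{-j}$ such that
\[
\norm{T_0(s_j)x-x}\le2^{-j}\norm x\quad\text{for }x\in E_1+\dots+E_j.
\]
We use Bochner's subordination. Let $\pi_j$ be independent Poisson processes of rate one, and put
\[
Z_t=\sum_js_j\pi_j(t),\qquad T(t)x=\mathbb E\,T_0(Z_t)x.
\]
The process $Z$ has stationary independent increments and $\mathbb EZ_t\le t$. Hence $T$ is a $C_0$ semigroup bounded by $M$. For $t>0$ we have $Z_t>0$ almost surely. Since $T_0$ is norm continuous and compact valued on $(0,\infty)$, $T(t)$ is compact. So its generator $A$ satisfies (T).

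Let $A_k=\sum_{j\le k}(T_0(s_j)-I)$. Then $e^{tA_k}=\mathbb E\,T_0(\sum_{j\le k}s_j\pi_j(t))$ is bounded by $M$ and converges strongly to $T(t)$. For $x\in E_n$, the sequence $A_kx$ converges. Passing to the limit in $e^{tA_k}x-x=\int_0^te^{sA_k}A_kx\,ds$ shows that $x\in D(A)$ and $Ax=\lim A_kx$. In particular,
\begin{equation}\label{slow}
\norm{Ax}\le(M+1)n\norm x\quad(x\in E_n).
\end{equation}

\textbf{STEP-III:} We construct $B$. Choose Hilbert norms with $|x|_n\le\norm x\le d_n|x|_n$ on $E_n$. Give $Y_n=E_n\oplus E_n$ the norm $d_n(|x|_n^2+|y|_n^2)^{1/2}$, and define
\[
B_n(x,y)=n^{-2}(x-Ay).
\]
By \eqref{slow}, $\norm{B_n}\le(M+2)/n$. As $X$ is separable, there is a bounded operator $B_0$ from $Y_0=\ell_2$ to $X$ with dense range. Since $\sum\norm{B_n}^2<\infty$, the operator $B=\sum_{n\ge0}B_n$ is bounded on the Hilbert sum $Y=\bigoplus_{n\ge0}Y_n$. Hypothesis (C) follows from Lemma \ref{basic}(4).

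\textbf{STEP-IV:} For $x\in E_n$, take the $Y_n$-valued control
\[
u(t)=n^2\chi(\tau)^{-1}(x,\chi(t)x).
\]
Lemma \ref{basic}(2) gives $Lu=x$, and $\norm u\le Cn^2d_n|x|_n$. If $\lambda_{n+1}<\lambda\le\lambda_n$, then $\lambda^{-1/2}\le d_n\sqrt\lambda$. So Lemma \ref{lower} yields
\[
d_n\le\kappa(\lambda)(Cn^2+\norm L)\,d_n\sqrt\lambda.
\]
For large $n$, this gives $\sqrt\lambda\,\kappa(\lambda)\ge n^{-3}\ge\omega(\lambda)$.
\end{proof}

We now restrict the number of actuators. The lower bound will need the following lemma. Its geometric nodes and product estimate follow the device of Newman \cite{New} in rational approximation.

\begin{lemma}\label{indep}
Let $\frac12<\alpha<1$. For every integer $\nu\ge1$ there are positive numbers $\mu_1,\dots,\mu_{\nu^2}$ such that, for all real $a_j$,
\[
\Big\|\sum_ja_jk_{\mu_j}\Big\|_{L^2(0,\tau)}\ge e^{-C\nu}\Big(\sum_ja_j^2\Big)^{1/2}.
\]
\end{lemma}
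\begin{proof}
Assume $\sum a_j^2=1$. Let $\sigma=1/(2-\alpha)$, and first define $\mu_j$ by $\mu_j^\sigma=e^{j/\nu}$. The function $f=\sum a_jk_{\mu_j}$ lies in $L^1\cap L^2(0,\infty)$. Its Laplace transform is $\hat f(z)=\rho(-z^\alpha)$, where $\rho(v)=\sum a_j/(\mu_j-v)$.

As $z$ runs over the imaginary axis, $v=-z^\alpha$ runs over the boundary of the sector $\Sigma=\{|\arg v|<\pi/(2\sigma)\}$. The map $v\mapsto v^\sigma$ takes $\Sigma$ onto the right half plane. Put
\[
g_j(v)=\frac1{(1+v^\sigma)^2}\prod_{l\ne j}\frac{v^\sigma-\mu_l^\sigma}{v^\sigma+\mu_l^\sigma}.
\]
Then $|g_j(v)|\le(1+|v|^{2\sigma})^{-1}$ on $\overline\Sigma$, and the only possible pole of $\rho g_j$ in $\Sigma$ is $\mu_j$. The residue theorem, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
|a_jg_j(\mu_j)|\le\frac1{2\pi}\int_{\mathbb R}|\hat f(i\xi)|\frac{\alpha|\xi|^{\alpha-1}}{1+|\xi|^{2\alpha\sigma}}\,d\xi\le C\norm f_{L^2(0,\infty)}.
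\]
The weight is square integrable because $\alpha>\frac12$ and $\sigma>\frac12$. Since $\int_0^\infty\log\coth x\,dx<\infty$, we also have
\[
|g_j(\mu_j)|\ge(1+e^\nu)^{-2}\prod_{k\ge1}\tanh^2\frac k{2\nu}\ge e^{-C\nu}.
\]
Some $|a_j|$ is at least $1/\nu$, so $\norm f_{L^2(0,\infty)}\ge e^{-C_0\nu}$ for a constant $C_0$.

By \eqref{scalar}, $\norm f_{L^2(R,\infty)}\le\nu R^{-1/2}$. With $R=4\nu^2e^{2C_0\nu}$ it follows that $\norm f_{L^2(0,R)}\ge\frac12e^{-C_0\nu}$. Let $r=R/\tau$. The scaling relation in \eqref{scalar} gives
\[
\Big\|\sum_ja_jk_{r^\alpha\mu_j}\Big\|_{L^2(0,\tau)}=r^{1/2-\alpha}\norm f_{L^2(0,R)}\ge e^{-C\nu}.
\]
So the numbers $r^\alpha\mu_j$ have the required property.
\end{proof}

Let $\kappa_m^*(\lambda)$ be the supremum of $\kappa(\lambda)$ over all spaces $X$ and all systems satisfying (T) and (C) with $\norm{T(t)}\le1$, $\norm B\le1$ and $\dim Y\le m$.

\begin{theorem}\label{finite}
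Let $m\ge1$ and $0<\lambda\le\frac12$.
\begin{itemize}
\item[(1)] If $\frac12<\alpha<1$, then $\kappa_m^*(\lambda)\le C\sqrt m\log(1/\lambda)$. Moreover, there is $\lambda_0(m)>0$ such that $\kappa_m^*(\lambda)\ge c\sqrt m\log(1/\lambda)$ for $\lambda\le\lambda_0(m)$.
\item[(2)] If $\alpha=1$, then $c\lambda^{-1/2}\le\kappa_m^*(\lambda)\le C\lambda^{-1/2}$.
\end{itemize}
The constants $c,C$ do not depend on $m$. The lower bounds are realized by finite dimensional systems depending on $\lambda$.
\end{theorem}
\begin{proof}
We assume $\alpha<1$ in the first four steps.

\textbf{STEP-I:} We prove the upper bound, using the analyticity gained by fractional subordination \cite{Baz}. Complexify $X$ and fix $\phi\in(\frac\pi2,\frac\pi{2\alpha})$. For $|\arg z|\le\phi$,
\[
\norm{(z^\alpha-A)^{-1}}\le|z|^{-\alpha}/\cos(\alpha\phi).
\]
Laplace inversion along the rays $\arg z=\pm\phi$ gives
\[
K_\alpha(t)=\frac1{2\pi i}\int e^{zt}(z^\alpha-A)^{-1}\,dz.
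\]
This formula extends $K_\alpha$ holomorphically to $|\arg t|<\phi':=\frac12(\phi-\frac\pi2)$, with $\norm{K_\alpha(t)}\le C|t|^{\alpha-1}$.

Let $\delta=\frac14\sin\phi'$ and $t_j=(1-\delta)^j\tau$. The disc $|t-t_j|\le2\delta t_j$ lies in this sector. By Cauchy's estimates, the Taylor polynomial of degree $\nu-1$ at $t_j$ approximates $K_\alpha(t)$ on $[t_{j+1},t_j]$ within $C2^{-\nu}t^{\alpha-1}$.

Replace $K_\alpha$ by these polynomials for $0\le j<\nu$, and by zero on $(0,t_\nu)$. The resulting operator $L_0:H\to X$ depends only on $\nu^2$ moments of $u$, each lying in $Y$. Hence
\[
\operatorname{rank}L_0\le k:=m\nu^2,\qquad\norm{L-L_0}\le C\big(2^{-\nu}+(1-\delta)^{\nu(\alpha-1/2)}\big).
\]
Choose $1\le\nu\le C\log(1/\lambda)$ with $\norm{L-L_0}\le\sqrt\lambda$. Apply \eqref{ks} to the range of $L_0$. Then
\[
\norm{Lu}\le\sqrt k|L_0u|+\sqrt\lambda\norm u\le\sqrt k|Lu|+(\sqrt k+1)\sqrt\lambda\norm u.
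\]
Lemma \ref{upper} gives $\kappa(\lambda)\le6\sqrt m\,\nu$.

\textbf{STEP-II:} We construct a badly complemented subspace spanned by disjoint vectors. Write $[n]=\{1,\dots,n\}$ and $\Omega=[n]^n$. Let $X$ consist of the real functions on $\Omega\times[n]$, with
\[
\norm x=\max_{w\in\Omega}\sum_{r=1}^n|x(w,r)|.
\]
For $r,l\in[n]$, let $f_{rl}$ be the indicator of $\{(w,r):w_r=l\}$. These sets partition $\Omega\times[n]$. Let $E$ be the span of the $f_{rl}$. We claim that
\begin{equation}\label{proj}
\norm P\ge n/2\quad\text{for every projection $P$ of $X$ onto $E$.}
\end{equation}
Write $Px=\sum p_{rl}(x)f_{rl}$, so that $p_{rl}(f_{rl})=1$. For $v\in\Omega$ and $r\in[n]$, put
\[
g_{v,r}(w,r)=\frac1{\#\{i:w_i=v_i\}}\quad\text{if }w_r=v_r,
\]
and let $g_{v,r}$ vanish at all other points. For all signs $\varepsilon_r$ we have $\norm{\sum_r\varepsilon_rg_{v,r}}\le1$. Apply $P$, evaluate at $(v,r)$, multiply by $\varepsilon_r$, sum over $r$, and average over the signs. This gives
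\begin{equation}\label{avg}
\norm P\ge\sum_rp_{r,v_r}(g_{v,r}).
\end{equation}
Now choose $v$ uniformly in $\Omega$. Conditionally on $v_r=l$, the mean of $g_{v,r}$ is $\zeta f_{rl}$. Here $\zeta=\mathbb E(1+Z)^{-1}$, where $Z$ is binomial with parameters $n-1$ and $1/n$. Jensen's inequality gives $\zeta\ge\frac12$. Averaging \eqref{avg} over $v$ yields $\norm P\ge n\zeta$, which proves \eqref{proj}.

\textbf{STEP-III:} We make $E$ the reachable space. Let $m_0=\lfloor\sqrt m\rfloor$, $n=m_0\nu$ and $Y=\mathbb R^{m_0^2}$. Fix a bijection $(r,l)\mapsto(i(r,l),j(r,l))$ of $[n]^2$ onto $[m_0^2]\times[\nu^2]$. With the $\mu_j$ of Lemma \ref{indep}, let $A$ be multiplication by $-\mu_{j(r,l)}$ on the support of $f_{rl}$, and let
\[
By=\frac1n\sum_{r,l}y_{i(r,l)}f_{rl}.
\]
Then $\norm{T(t)}\le1$, $\norm B\le1$, and
\[
Lu=\frac1n\sum_{r,l}\Big(\int_0^\tau k_{\mu_{j(r,l)}}(t)\,u_{i(r,l)}(\tau-t)\,dt\Big)f_{rl}.
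\]
By Lemma \ref{indep} and duality, the $\nu^2$ moments of each $u_i$ can be prescribed, at a cost of at most $e^{C\nu}$ times their Euclidean norm. The coefficient vector of $x\in E$ has Euclidean norm at most $n\norm x$. Thus, for a constant $C_1$, every $x\in E$ equals $Lu$ with
\[
\norm u\le n^2e^{C_1\nu}\norm x.
\]
Take $\nu=\lfloor\log(1/\lambda)/(4C_1)\rfloor$. For $\lambda\le\lambda_0(m)$ we have $\nu\ge1$ and $n^3e^{C_1\nu}\sqrt\lambda\le\frac12$.

Let $G$ be linear with $\kappa_G\le n$, and put $Q=LG:X\to E$. By \eqref{three}, $\norm Q\le2\kappa_G$ and $\norm{x-Qx}\le\frac12\norm x$ on $E$. So $(Q|_E)^{-1}Q$ is a projection onto $E$ of norm at most $4\kappa_G$. By \eqref{proj}, $\kappa_G\ge n/8$. Therefore
\[
\kappa(\lambda)\ge n/8\ge c\sqrt m\log(1/\lambda).
\]

\textbf{STEP-IV:} It remains to arrange (C). Perturb the diagonal entries of $A$ to distinct negative numbers. Functions $k_\mu$ with distinct parameters are linearly independent on $(0,\tau)$, by their power series and Vandermonde's determinant. Every coordinate of $X$ is driven by exactly one actuator. Hence the new terminal operator $L'$ has injective adjoint and is onto.

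For a small perturbation, $\norm{L'-L}\le\sqrt\lambda$. The two functions $\Phi_\lambda$ then differ by a factor of at most $2$, so $\kappa(\lambda)$ changes by a factor of at most $4$. This proves (1).

\textbf{STEP-V:} Let $\alpha=1$. Since $\norm L\le C$, the zero law gives the upper bound.

For the lower bound, let $X$ be the space of real trigonometric polynomials of degree at most $2n$ on $\mathbb R/\tau\mathbb Z$, with the normalized $L^1$ norm. Let $\mathcal F_k$ be the Fej\'er kernel of degree $k$. Take $T(t)x=x(\cdot-t)$, $Y=\mathbb R$ and $By=y\mathcal F_{2n}$, so that $\norm B=1$. The operator $L$ multiplies the $j$th Fourier coefficient of $u(\tau-\cdot)$ by $\tau(1-\frac{|j|}{2n+1})$ for $|j|\le2n$. Hence (C) holds.

Let $E$ be the subspace of degree at most $n$, and put $|x|=(2n+1)^{-1/2}\norm x_2$. Then $|x|\le\norm x$ on $E$, and each $x\in E$ equals $Lu$ with $\norm u\le C\sqrt n\,|x|$.

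The translates $y_j=\mathcal F_n(\cdot-\frac{j\tau}{n+1})$, $0\le j\le n$, are unit vectors of $E$, and $\max_jy_j\ge4(n+1)/\pi^2$ everywhere. For independent random signs,
\[
\frac4{\pi^2}(n+1)\le\mathbb E\Big\|\sum_j\varepsilon_jy_j\Big\|\le d(E)\sqrt{n+1}.
\]
Lemma \ref{lower} now gives $\sqrt n\le C\kappa(\lambda)(\sqrt{n\lambda}+\lambda^{-1/2})$. Taking $n\ge\lambda^{-2}$ proves (2).
\end{proof}

\section{Approximate Controllability}
In Problem III the control energy is ignored. Even then there is an obstruction.

\begin{theorem}\label{bap}
Assume (T) and (C). The following statements are equivalent.
\begin{itemize}
\item[(1)] $X$ has the bounded approximation property.
\item[(2)] There are convexity preserving laws $G_n$ such that, for all $x_0,x_1$ and all $F$ satisfying (F1)--(F4), the terminal values of all $y\in\Gamma_{G_n}(q)$ tend to $x_1$, uniformly in $q$ and $y$.
\item[(3)] There are convexity preserving laws $G_n$ with $LG_n(h)\to h$ for every $h\in X$.
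\end{itemize}
\end{theorem}
\begin{proof}
Assume (1), and take finite rank operators $Q_n=\sum_i\varphi_{ni}\otimes x_{ni}$ converging strongly to $I$. By (C), we can choose $u_{ni}\in H$ such that $G_n=\sum_i\varphi_{ni}\otimes u_{ni}$ satisfies $\norm{LG_n-Q_n}\le1/n$. Then $LG_n\to I$ uniformly on compact sets. The set $\{N(f):\norm{f(t)}\le\varrho(t)\text{ a.e.}\}$ is relatively compact by Lemma \ref{basic}(3). So \eqref{end} gives (2).

Taking $F=\{0\}$ and $x_0=0$ shows that (2) implies (3).

Assume (3). By Theorem \ref{affine}, $G_n'=\Pi G_n-\Pi G_n(0)$ is bounded and linear, and $LG_n'\to I$ strongly. A compact operator defined on a Hilbert space is a norm limit of finite rank operators. Hence so is $L$, and so is each $LG_n'$. This gives (1).
\end{proof}

One might expect the compact semigroup to supply the approximation property. It does not, even on reflexive spaces.

\begin{theorem}\label{counter}
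There are a separable reflexive space $X$, with $X$ and $X^*$ strictly convex, and a system on $X$ satisfying (T) and (C), for which Problem III has no solution. For this system the optimal laws \eqref{opt} nevertheless satisfy $LG_\lambda(h)\to h$ for every $h$ as $\lambda\to0$.
\end{theorem}
\begin{proof}
\textbf{STEP-I:} Let $X$ and the compact contractions $U_k$ be as in Theorem \ref{willis}. By reflexivity, $U_k^*\varphi\to\varphi$ weakly for every $\varphi$ in the separable space $X^*$. Using Mazur's theorem, we replace the $U_k$ by convex combinations of their tails so that also $U_k^*\to I$ strongly. For every compact operator $Q$ we then have
\begin{equation}\label{ai}
\norm{(U_k-I)Q}+\norm{Q(U_k-I)}\to0.
\end{equation}

\textbf{STEP-II:} We construct a compact semigroup by Sinclair's method \cite{Sin}. Fix a dense sequence $(y_i)$ in $X$. We choose indices $k_1,k_2,\dots$ inductively, with $k_1=1$, and put
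\[
Q_n=U_{k_1}+\dots+U_{k_n},\qquad T_n(t)=e^{-nt}e^{tQ_n}.
\]
Each $T_n$ is a contraction semigroup, and $T_n(t)-e^{-nt}I$ is compact.

Given $Q_n$, let $W=U_k-I$. Every product involving both $Q_n$ and $W$ contains $Q_nW$ or $WQ_n$. So the exponential series and \eqref{ai} show that
\[
e^{t(Q_n+W)}-e^{tQ_n}-(e^{tW}-I)\to0\quad(k\to\infty)
\]
in norm, uniformly for $0\le t\le n$. Also $\norm{e^{tW}}\le1$. With $k_{n+1}=k$, Duhamel's formula gives
\[
\norm{T_{n+1}(t)y_i-T_n(t)y_i}\le\sup_{0\le s\le1}\norm{WT_n(s)y_i}\quad(0\le t\le1),
\]
and the right side tends to zero as $k\to\infty$. We can therefore choose $k_{n+1}$ such that
\begin{align*}
\norm{T_{n+1}(t)-T_n(t)}&\le2e^{-nt}+2^{-n}&&(0\le t\le n),\\
\norm{T_{n+1}(t)y_i-T_n(t)y_i}&\le2^{-n}&&(0\le t\le1,\ i\le n).
\end{align*}
By the first estimate, $T_n(t)$ converges in norm for each $t>0$ to a compact contraction $T(t)$. With $T(0)=I$, these operators form a semigroup. By the second estimate, it is strongly continuous.

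\textbf{STEP-III:} Choose $B:\ell_2\to X$ with dense range. Then (T) holds, and (C) follows from Lemma \ref{basic}(4). By Asplund's theorem \cite{Asp}, we may renorm $X$ so that $X$ and $X^*$ are strictly convex. This preserves (T), (C) and the failure of the approximation property. Theorem \ref{bap} shows that Problem III has no solution. Finally, (C) gives $\norm{h-LG_\lambda(h)}\le V_\lambda(h)\to0$.
\end{proof}

\section{Application}
Consider the linear part of the diffusion example of \cite{KP},
\begin{equation}\label{heat}
\begin{cases}
{}^HD^{\alpha,\beta;\psi}_{a+}y(t,\xi)=\partial_\xi^2y(t,\xi)+u(t,\xi),\quad0<\xi<\pi,\\
y(t,0)=y(t,\pi)=0.
\end{cases}
\end{equation}
We keep $Y=L^2(0,\pi)$, but measure the state in $X=L^p(0,\pi)$ with $1<p<2$. The operator $B$ is the inclusion. The Dirichlet heat semigroup is compact and contractive on $X$, and $B$ has dense range, so (T) and (C) hold. Constants in this section may also depend on $p$.

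For $p=2$ there would be no loss. For $p<2$ the loss is a power of $\lambda$, reminiscent of the gap between linear and nonlinear estimators in statistics \cite{DJ}.

\begin{proposition}
Let $\frac12<\alpha\le1$, $1<p<2$, $s=2-\frac1\alpha$ and $\theta=\frac1p-\frac12$. For the system \eqref{heat} and $0<\lambda\le\frac12$,
\[
c\,\lambda^{-\frac\theta{4s+2\theta}}\le\kappa(\lambda)\le C\,\lambda^{-\frac\theta{4s+2\theta}}.
\]
\end{proposition}
\begin{proof}
Let $e_j(\xi)=\sqrt{2/\pi}\sin j\xi$ and $[x]^2=\sum_jj^{2s}\langle x,e_j\rangle^2$. By \eqref{scalar}, $\norm{k_{j^2}}_{L^2(0,\tau)}$ is comparable to $j^{-s}$. Working mode by mode, we obtain $[Lu]\le C\norm u$. We also obtain a linear map $Z$ on $\{x:[x]<\infty\}$ with $LZx=x$ and $\norm{Zx}\le C[x]$.

Put $n=\lceil\lambda^{-1/(2s+\theta)}\rceil$. Both $n^{-s}\lambda^{-1/2}$ and $n^{s+\theta}\lambda^{1/2}$ are comparable to $\lambda^{-\theta/(4s+2\theta)}$.

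For the upper bound take $G=Z\Pi_n$, where $\Pi_n$ is the $n$th partial sum operator of the sine series. The theorem of M. Riesz gives $\norm{\Pi_ny}_p\le C\norm y_p$. The Hausdorff--Young and H\"older inequalities give $\norm{\Pi_ny}_2\le Cn^\theta\norm y_p$. For any decomposition $h=y+Lu$ it follows that
\begin{align*}
\norm{h-\Pi_nh}_p&\le C\norm y_p+Cn^{-s}\norm u,\\
\norm{Gh}&\le Cn^{s+\theta}\norm y_p+C\norm u.
\end{align*}
Hence $\kappa_G\le C(1+n^{-s}\lambda^{-1/2}+n^{s+\theta}\lambda^{1/2})$, as required.

For the lower bound, let $G$ be linear and put $Q=LG$. Since the $e_j$ are uniformly bounded, \eqref{three} gives
\[
|1-\langle Qe_j,e_j\rangle|\le C\kappa_G\sqrt\lambda\,j^s.
\]
So either $\kappa_G\ge cn^{-s}\lambda^{-1/2}$, and we are done, or $\langle Qe_j,e_j\rangle\ge\frac12$ for all $j\le2n$.

In the second case put $g_\xi=\sum_{n<j\le2n}e_j(\xi)e_j$. Then $\norm{g_\xi}_2\le\sqrt n$, and the usual estimate of the Dirichlet kernel gives $\norm{g_\xi}_p\le Cn^{1-1/p}$. By \eqref{three},
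\[
|\langle Qg_\xi,g_\xi\rangle|\le[Qg_\xi]\,n^{-s}\norm{g_\xi}_2\le C\kappa_G\lambda^{-1/2}n^{1-s-\theta}.
\]
On the other hand,
\[
\int_0^\pi\langle Qg_\xi,g_\xi\rangle\,d\xi=\sum_{n<j\le2n}\langle Qe_j,e_j\rangle\ge\frac n2.
\]
Therefore $\kappa_G\ge cn^{s+\theta}\lambda^{1/2}$, which completes the proof.
\end{proof}

\end{document}
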